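# Rescaling Without Storing the Matrix: Semialgebraic and Smooth Convex Minimization in Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that minimizes a 1-Lipschitz convex function over the unit ball of $\mathbb R^n$ to within $\varepsilon$, provided that the function is semialgebraic of degree at most $D$ or has second and third derivatives bounded by $D$. It uses $\mathrm{poly}(n,\log(1/\varepsilon),\log D)$ exact function values, $n^{3/2}\,\mathrm{polylog}(n/\varepsilon)+O(\log D)$ bits of memory, and a read-only random tape. The algorithm rescales space periodically but never stores the rescaling matrix.

## 1 Introduction

Linear programs, and convex programs generally, can be brought to the form
$$\min\{f(x):x\in\mathbb B\},$$
where $\mathbb B$ is the unit ball of $\mathbb R^n$ and $f$ is convex and 1-Lipschitz with $f(0)=0$. The perceptron algorithm and subgradient descent keep only one vector in memory, but take about $1/\varepsilon^2$ steps to reach accuracy $\varepsilon$. Dunagan and Vempala [9] made the perceptron algorithm polynomial by rescaling. The price is an $n\times n$ matrix in memory, and the ellipsoid method [11] and the random walk method [2] pay the same price.

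Woodworth and Srebro [19] asked what is possible between these extremes. The most basic case of their question is whether $\mathrm{poly}(n,\log(1/\varepsilon))$ oracle queries suffice with $n^{2-c}\,\mathrm{polylog}(1/\varepsilon)$ bits, for some constant $c>0$.

Most of what is known points the other way. Marsden, Sharan, Sidford and Valiant [16] showed that a nearly optimal number of queries needs superlinear memory. Later work [4, 6, 17] raised this to nearly quadratic memory, although the query lower bounds remain polynomial. For feasibility with a separation oracle that may change over time, there are superpolynomial lower bounds [3, 20]. On the algorithmic side, recursive cutting planes [5] use $O((n^2/j)\log(1/\varepsilon))$ bits and $O((n/j)\log(1/\varepsilon))^j$ queries, which is polynomial only when the saving $j$ is constant. Linear systems can be solved in nearly linear space [15].

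In this paper we answer the question positively for two broad classes. Say that $f$ has *complexity at most* $D\ge2$ if one of the following holds.

* **(A)** $f$ is semialgebraic, and over every three-dimensional affine subspace its graph lies in the zero set of a nonzero polynomial of degree at most $D$.
* **(B)** $f$ is $C^3$, and its second and third derivatives have norm at most $D$.

Our main theorem (Theorem 3.3) says that such a function can be minimized with $\mathrm{poly}(n,\log(1/\varepsilon),\log D)$ exact value queries and
$$n^{3/2}\,\mathrm{polylog}(n/\varepsilon)+O(\log D)$$
bits. Thus $D$ may be as large as $2^{n^{3/2}}$ without changing the order of the memory. This covers linear programs with exponentially many constraints, eigenvalue minimization, and the piecewise linear hard instances of [16]; see Section 4. We do not settle the question for arbitrary convex functions, and the polynomial has very large degree.

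As in [16, 19], memory means the bits kept between queries, and a query may be any function of these bits and of a read-only random tape. The tape is not charged. Ours holds independent real random numbers.

The idea is to let the function hold the matrix. A Hessian has $n^2$ entries, but it can be named by a single point and read back by finite differences. The difficulty is that the Hessian is typically zero, as for a linear program, with all the curvature sitting on kinks. We show that, given one shared set of about $\sqrt n$ random vectors, a suitably chosen point names a family of bounded Hessians that cover about $\sqrt n$ new directions. About $\sqrt n$ such points then describe the whole rescaling.

The outer loop follows Bertsimas and Vempala [2]. We also use Moreau's envelope [18], the area argument behind the Alexandrov–Bakelman–Pucci estimate [10], and a selection rule like that of online row sampling [7].

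## 2 The Algorithm

Let $L=\lceil\log_2(n/\varepsilon)\rceil$, where $\varepsilon\le1/2$. Let $k=\lceil\sqrt n\rceil$ and $q=4c_1kL$, for a large integer constant $c_1$. We assume $q\le n$. Otherwise $n=O(L^2)$, and the algorithm of Lemma 3.8(c) already meets our bounds. In particular, $n$ is large and $L\le\sqrt n$. Put
$$\delta=2^{-20L},\quad\sigma=n^{-5},\quad\tau=n^{-6},\quad\kappa=n^{-9},\quad\lambda=n^{-23},\quad N=n^{30},\quad P=n^{56},$$
and let $\eta$ be a power of two in $[\varepsilon/2n^2,\varepsilon/n^2]$.

We work with
$$F(x)=f(x)+\frac{(\varepsilon/4)^2}{1-|x|^2},\qquad K_\ell=\{x:|x|<1,\ F(x)\le\ell\}.$$
A pair $(c,B)$ is a *rounding* of $K$ if $c+B\mathbb B\subseteq K\subseteq c+n^{37}B\mathbb B$.

A matrix is *available* if any entry can be recomputed to $O(L)$ bits from the stored data and the tape, with $\mathrm{poly}(n,\log D)$ queries and $nL^{O(1)}+O(\log D)$ scratch bits. All $n\times n$ matrices below are available, and none is stored. An available rounding of $K$ lets us draw nearly uniform points of $K$ (Lemma 3.8).

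Each iteration has three phases. The descent phase lowers the level and gives a new body $K'$. The frame phase finds coordinates $z=W^{-1}(x-c')$, called the *frame*, in which
$$\mathbb B\subseteq K'\subseteq4n\mathbb B.\tag{1}$$
The entries of $W$ are computed through the previous rounding. Using $W$ as the next rounding would therefore multiply the cost of an entry at every iteration. The rescaling phase prevents this by building a rounding that refers to nothing older.

**Probes.** In the frame, let $\varphi(z)=\inf\{t>0:z/t\in K'\}$. By (1), this gauge is convex and 1-Lipschitz. Its envelope along a vector $s$ is
$$g_s(z)=\min_{t\in\mathbb R}\ \varphi(z+ts)+\frac{t^2}{2\lambda}.$$
This function is convex and 1-Lipschitz, and $\varphi-\lambda|s|^2/2\le g_s\le\varphi$. Neither function depends on $W$: both can be evaluated in the original coordinates from $c'$ and the level.

Let $V,V'$ be $n\times q$ matrices. A *probe* is a triple $\omega=(\zeta,\xi,\xi')$ of independent vectors from the tape. Here $\zeta$ is uniform on the unit sphere of $\mathbb R^q$, and $\xi,\xi'$ are standard Gaussian in $\mathbb R^n$. In the frame, its offset, its direction and its Hessian at $z$ are
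$$a_\omega=\sigma V\zeta+\delta W^{-1}\xi,\qquad s_\omega=V'\zeta+\delta W^{-1}\xi',\qquad H_\omega(z)=\nabla^2g_{s_\omega}(z+a_\omega).$$
We call the terms containing $\delta$ the *jitter*.

In the original coordinates the offset and direction are $\sigma(WV)\zeta+\delta\xi$ and $(WV')\zeta+\delta\xi'$. So once $WV$, $WV'$ and the point are stored, the Hessian in the original coordinates can be read by finite differences without using $W$ (Lemma 3.7). We write $\hat H_\omega(z)$ for this reading, expressed in the frame.

> **Algorithm.**
>
> Input: A value oracle for $f$, and the numbers $\varepsilon$ and $D$.
>
> Output: A point $x\in\mathbb B$ with $f(x)\le\min f+\varepsilon$.
>
> 1. Let $\ell=1$, $c=0$, $B=I/2$.
>
> 2. (Descent) Draw $n$ points from $K_\ell$, and round their values of $F$ up to multiples of $\eta$. Remember the best point seen so far. Let $\mu$ be the median rounded value, $\ell'=\min(\ell,\mu+\eta)$ and $K'=K_{\ell'}$.
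>
> 3. (Frame) Draw $n^8$ points from $K'$, by rejection from $K_\ell$. Let $c'$ be their mean, and let $W$ be half the Cholesky factor of their covariance matrix.
>
> 4. (Rescaling) This step is written in the frame. Vectors are stored in the original coordinates.
>
>    (a) Draw $V,V'$ with independent standard Gaussian entries and store them. Let $C=0$.
>
>    (b) Let $U$ be a matrix with no columns. Repeat $k$ times:
>    * Put $M=C+UU^T+n^{-11}I$. Let $u$ be the column of $M^{-1}$ with the largest diagonal entry, scaled to unit length.
>    * If $u^TMu>2n^{-10}$, go to (e). Otherwise append $u$ to $U$.
>
>    Let the columns of $S$ be an orthonormal basis for the range of $U$.
>
>    (c) Draw $z_0$ from $K'$, draw $w$ uniformly from the ball of radius $\tau$ in $\mathbb R^k$, and take fresh probes $\omega_1,\dots,\omega_N$. Put
>    $$\Phi(u)=\frac1N\sum_{i=1}^Ng_{s_{\omega_i}}(z_0+Su+a_{\omega_i})+\frac\kappa2|u|^2.$$
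>    Find the minimizer $\hat u$ of $\Phi(u)-w\cdot u$, and store the *anchor* $\hat z=z_0+S\hat u$.
>
>    (d) Go through $n^{134}$ fresh probes $\omega$. Whenever $\hat H=\hat H_\omega(\hat z)$ satisfies
>    $$\operatorname{tr}\hat H\le2P\quad\text{and}\quad\operatorname{tr}\big((C+\kappa I)^{-1}\hat H\big)\ge1/2,$$
>    add $\hat H$ to $C$ by storing the indices of the anchor and the probe. Then go back to (b).
>
>    (e) Store $W^{-T}U$. Let $A=W^{-T}(C+UU^T)W^{-1}$, and let $B$ be the Cholesky factor of $n^{-12}A^{-1}$. Set $c=c'$ and $\ell=\ell'$, and erase the data of the previous rounding.
>
> 5. Go back to step 2. After $\lceil n\log_{4/3}(4/\eta)\rceil+1$ iterations, output the best point seen.

## 3 Analysis

Let $p=n^{-3}$. We make three conventions.

First, stored numbers and available matrices are accurate to $2^{-c_2L}$, for a large constant $c_2$. The matrices that we invert have singular values $2^{\pm O(L)}$, and all thresholds have slack. We therefore suppress rounding errors, except where they enter a discontinuous function. Those places are treated in Theorem 3.2 and Lemmas 3.7 and 3.8.

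Second, the analysis uses the Moreau envelope $\min_y\varphi(y)+|y-z|^2/2\alpha$ in place of $\varphi$, with $\alpha>0$ very small. Thus $\varphi$ and all $g_s$ are convex, 1-Lipschitz and $C^{1,1}$. The algorithm does not depend on $\alpha$. The two envelope operations commute, so as $\alpha\to0$ the smoothed $g_s$ converges uniformly to the true $g_s$. Its Hessian converges at every point near which the true $g_s$ is $C^2$. By Lemma 3.7, the finitely many points read in step 4(d) are almost surely of this kind. We fix $\alpha$ so small that values change by less than the rounding error and, with probability $1-p$, all these Hessians change by at most $\kappa/12$.

Third, in the analysis we redefine $g_s=0$ when $|s|>4\sqrt n$. Since $q\le n$, we have $\|V\|,\|V'\|\le3\sqrt n$ except with probability $e^{-\Omega(n)}$. We will see that $\|W\|\le1$ and $\|W^{-1}\|\le2^{4L}$, so the jitter has covariance between $\delta^2I$ and $n^{-32}I$. Hence, except with probability $e^{-\Omega(n)}$, every probe used satisfies
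$$|s_\omega|\le4\sqrt n,\qquad|a_\omega|\le4\sigma\sqrt n,\tag{2}$$
and the redefinition has no effect on the run.

The useful curvature at a point $z$ is the part carried by bounded Hessians,
$$h(z)=\mathbb E_\omega\big[H_\omega(z)\,\mathbf 1\{\operatorname{tr}H_\omega(z)\le P\}\big].$$
To measure the rest, let $e_j(H)$ be the $j$th elementary symmetric function of the eigenvalues of $H$, and define
$$\chi(H)=\frac{\operatorname{tr}H}{\kappa}\,\mathbf 1\{\operatorname{tr}H>P\}+\sum_{j=1}^k\tau^je_j(H).$$
Call $z$ *calm* if $\mathbb E_\omega\chi(H_\omega(z))\le6$. This property depends on $V,V'$. Lemma 3.6 shows that a fixed point fails to be calm with probability at most $2^{-q/4}$.

Our main lemma says that an anchor carries useful curvature on the subspace chosen in step 4(b), even though that subspace depends on $V$ and $V'$.

**Lemma 3.1** *Suppose that (1) holds. With probability at least $1-p$, the matrices $V,V'$ have the following property. For every $n\times k$ matrix $S$ with orthonormal columns, the anchor of step 4(c) satisfies*
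$$\det\big(\kappa I+S^Th(\hat z)S\big)\ge(12\kappa)^k\tag{3}$$
*with probability at least $1-5p$.*

**Proof:** By Lemma 3.6 and Markov's inequality, with probability at least $1-p$ both matrices have norm at most $3\sqrt n$ and at most a $2^{-q/8}$ fraction of $K'$ is not calm. Fix such $V,V'$ and any $S$. At a cost of $p$ in probability, take $z_0$ to be exactly uniform.

Let $\Omega=\{u:z_0+Su\in K'\}$. This slice lies in the ball of radius $8n$. Resampling $z_0$ uniformly within its slice gives a uniform point of $K'$. So, except with probability $2^{-q/16}$, at most a $2^{-q/16}$ fraction of $\Omega$ corresponds to points that are not calm.

We first check that $\hat u\in\Omega$. With probability $(1-n^{-4})^n\ge1-p$ we have $\varphi(z_0)\le1-n^{-4}$. With probability at least $1-p$, all $N$ probes satisfy (2). Each term in the average defining $\Phi$ is then within $5n^{-4.5}$ of $\varphi(z_0+Su)$. Also $|w\cdot u|\le8n^{-5}$ on $\Omega$. Hence the convex function $\Phi(u)-w\cdot u$ is smaller at $0$ than anywhere on $\partial\Omega$, and $\hat u\in\Omega$.

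Now $\nabla\Phi(\hat u)=w$. Let $E\subseteq\Omega$ be a set that depends on neither $w$ nor the probes. The area formula gives
$$\Pr[\hat u\in E]\le\frac{\int_E\mathbb E\det\nabla^2\Phi(u)\,du}{\operatorname{vol}\{w:|w|\le\tau\}}\le(8n^7)^k\,\frac{\operatorname{vol}E}{\operatorname{vol}\Omega}\,\sup_{u\in E}\mathbb E\det\nabla^2\Phi(u).\tag{4}$$

To bound the determinant, fix $u$. Put $z=z_0+Su$ and $Y_\omega=S^TH_\omega(z)S$, so that
$$\nabla^2\Phi(u)=\kappa I+\frac1N\sum_iY_{\omega_i}.$$
For positive semidefinite $X,Y$ we have $\det(I+X+Y)\le\det(I+X)\det(I+Y)$. The probes are independent, so for any fixed $R\succeq\kappa I$,
$$\mathbb E\det\nabla^2\Phi(u)\le\det R\cdot\Big(\mathbb E_\omega\det\big(I+R^{-1}Y_\omega/N\big)\Big)^N.\tag{5}$$
By interlacing, $e_j(Y_\omega)\le e_j(H_\omega(z))$. We consider two cases.

*Case 1: $z$ is not calm.* Let $t_0=\delta/(4\sqrt n)$. Lemma 3.4, applied to the jitter, gives $\mathbb E_\omega\det(I+t_0H_\omega(z))\le2$. With $R=I/t_0$, the inner expectation in (5) is therefore at most $1+1/N$. So
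$$\mathbb E\det\nabla^2\Phi(u)\le e\,t_0^{-k}=2^{O(kL)}.$$
By (4), the probability that $\hat u\in\Omega$ and $\hat z$ is not calm is at most $2^{O(kL)-q/16}$. This is at most $p$ when $c_1$ is large.

*Case 2: $z$ is calm.* Take $R=\kappa I+S^Th(z)S$. The probes with $\operatorname{tr}H_\omega\le P$ contribute at most $k$ to $\mathbb E\operatorname{tr}(R^{-1}Y_\omega)$. Expanding the determinant and using $N=(\kappa\tau)^{-2}$, we get
$$\begin{aligned}\mathbb E_\omega\det\big(I+R^{-1}Y_\omega/N\big)&\le1+\frac kN+\frac{\mathbb E[\operatorname{tr}H_\omega\,\mathbf 1\{\operatorname{tr}H_\omega>P\}]}{\kappa N}+\sum_{j=2}^k\frac{\mathbb E\,e_j(H_\omega)}{(\kappa N)^j}\\&\le1+\frac{k+\mathbb E\chi(H_\omega)}N\ \le\ 1+\frac{k+6}N.\end{aligned}$$
Thus $\mathbb E\det\nabla^2\Phi(u)\le e^{k+6}\det R$. Apply (4) to the calm points at which (3) fails. The anchor lands there with probability at most
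$$(8n^7)^k(12\kappa)^ke^{k+6}=e^6(96e/n^2)^k\le p.$$
Adding the five failure probabilities proves the lemma. $\square$

**Theorem 3.2** *Suppose that $f$ has complexity at most $D$. With probability $1-o(1)$, every iteration stores $O(\sqrt n\log n)$ anchors and $O(n\log n)$ probe indices and ends with a rounding of $K'$, and the output $x$ satisfies $f(x)\le\min f+\varepsilon$.*

**Proof:** Let $F^*=\min F\ge-1$. We have $\mathbb B/2\subseteq K_1$, so step 1 gives a rounding. Every level lies in $[F^*+\eta,1]$. Shrinking $K_1$ towards the minimizer shows that every body we meet contains a ball of radius $\eta/4$.

Consider an iteration that starts with a rounding.

*The frame.* A convex body with mean zero and identity covariance contains $\mathbb B$ and lies in $(n+1)\mathbb B$ [12]. In these coordinates, Chebyshev's inequality shows that the sample mean and covariance in step 3 are within $0.01$ of the truth with probability $1-O(p)$. This gives (1). Since $K'$ lies in the original unit ball and contains a ball of radius $\eta/4$, it follows that $\|W\|\le1$ and $\|W^{-1}\|\le16n/\eta\le2^{4L}$.

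*The number of kept probes.* By Lemma 3.7 and the choice of $\alpha$, we may assume that all readings are positive semidefinite and within $\kappa/3$ of $H_\omega$. Each kept probe multiplies $\det(C+\kappa I)$ by at least $3/2$. After $J$ probes are kept, this determinant is at most $(\kappa+2PJ)^n$. It starts at $\kappa^n$. Hence $J=O(n\log n)$, and the determinant grows by a total factor of $n^{O(n)}$.

*The subspace.* Each column $u$ appended in step 4(b) has $u^TCu\le2n^{-10}$. Its squared inner products with the earlier columns also sum to at most $2n^{-10}$. So $U^TU\succeq I/2$. If $k$ columns are found, then
$$S^TCS\preceq4kn^{-10}I\preceq\kappa I.\tag{6}$$

*The gain from one anchor.* Let $C$ and $C_+$ be the matrices before and after step 4(d). Every probe with $\operatorname{tr}H_\omega\le P$ satisfies $\hat H_\omega\preceq C_++\kappa I$. This is clear if the probe was kept. Otherwise it follows from the failure of the second test.

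We want to pass from this inequality to a bound on $h(\hat z)$. There are three errors, each at most $\kappa/3$ in operator norm.

* The reading differs from $H_\omega$ by at most $\kappa/3$.
* The average of $H_\omega\mathbf 1\{\operatorname{tr}H_\omega\le P\}$ over the $n^{134}$ probes differs from its mean. The expected squared Frobenius error is at most $P^2n^{-134}=n^{-22}$, so the error is at most $\kappa/3$ with probability $1-p$.
* The stored anchor and matrices are rounded. Since $\Phi$ is $\kappa$-strongly convex, minimizing it to accuracy $2^{-O(L)}$ places the anchor within $2^{-100L}$ of $\hat z$. The rounding then shifts the probe's location and direction by at most $2^{-99L}$. Because of the jitter, their joint law changes by at most $2^{-78L}$ in total variation. This changes the mean of a matrix bounded by $P$ by less than $\kappa/3$.

Therefore $h(\hat z)\preceq C_++2\kappa I$, and so $\kappa I+h(\hat z)\preceq3(C_++\kappa I)$. Since $C_+\succeq C$ and Schur complements are monotone, (3) and (6) give
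$$\frac{\det(C_++\kappa I)}{\det(C+\kappa I)}\ge\frac{\det S^T(C_++\kappa I)S}{\det S^T(C+\kappa I)S}\ge\frac{(4\kappa)^k}{(2\kappa)^k}=2^k.$$
Hence there are $O((n\log n)/k)=O(\sqrt n\log n)$ anchors.

*The new rounding.* If column $i$ is chosen in step 4(b), then
$$u^TMu=\frac{(M^{-1})_{ii}}{(M^{-2})_{ii}}\le\frac1{(M^{-1})_{ii}}\le n\lambda_{\min}(M).$$
On reaching step 4(e), this and the bound on $J$ give
$$n^{-11}I\preceq C+UU^T\preceq n^{58}I.$$
In the frame, the ellipsoid $c'+B\mathbb B$ thus lies between $n^{-35}\mathbb B$ and $\mathbb B$. By (1), it gives a rounding of $K'$.

*The output.* Let $\mu_0$ be the unrounded median in step 2. Except with probability $e^{-\Omega(n)}$, at least a third of $K_\ell$ has $F\le\mu_0$, and at most two thirds has $F<\mu_0$. The first fact makes rejection sampling from $K'$ efficient. If $\mu_0\ge F^*+\varepsilon/4$, the second fact and convexity give
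$$\operatorname{vol}K'\le(1+8\eta/\varepsilon)^n\operatorname{vol}K_{\mu_0}\le\tfrac34\operatorname{vol}K_\ell.$$
This cannot happen in every iteration, because every body contains a ball of radius $\eta/4$. So the output has $F(x)\le F^*+\varepsilon/4+\eta$.

Multiplying a minimizer of $f$ by $1-\varepsilon/4$ shows that $F^*\le\min f+\varepsilon/2$. Since $f\le F$, the output is $\varepsilon$-optimal.

There are $O(nL)$ iterations with $O(\sqrt n\log n)$ anchors each. Each iteration and each anchor contributes failure probability $O(p)$. The total is $O((\log n)/n)$. $\square$

**Theorem 3.3** *Let $f$ be a convex 1-Lipschitz function on $\mathbb B$, with $f(0)=0$ and complexity at most $D$. Given $\varepsilon$, $D$ and a read-only random tape, a point $x\in\mathbb B$ with $f(x)\le\min f+\varepsilon$ can be found with probability at least $2/3$ using*
$$\mathrm{poly}(n,\log(1/\varepsilon),\log D)$$
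*exact value queries and*
$$n^{3/2}\,\mathrm{polylog}(n/\varepsilon)+O(\log D)$$
*bits of memory between queries.*

**Proof:** Stop the algorithm if it exceeds the bounds of Theorem 3.2. An iteration stores $2q=O(\sqrt nL)$ columns of $V$ and $V'$, together with $O(\sqrt n\log n)$ anchors and $O(k)$ other vectors. Each takes $O(nL)$ bits. The probe indices take $O(n\log^2n)$ bits. Only two iterations are in memory at a time, for a total of $O(n^{3/2}L^2)$ bits.

The matrix $A$ is the sum of the kept Hessians, read in the original coordinates, and of $(W^{-T}U)(W^{-T}U)^T$. By Lemma 3.7, it is available from the data of its own iteration alone. Reading it uses neither $W$ nor any earlier rounding.

Within the next iteration, $A$ gives $B$, and $B$ gives the sample points, which are regenerated from the tape when needed. These give $W$, and $W$ gives the matrices of step 4. This is a bounded number of nested applications of Lemma 3.8. So all these objects are available, with bounds independent of the iteration number.

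The minimization in step 4(c) takes $k^2L^{O(1)}$ further bits, by Lemma 3.8(c). Every loop has polynomial length. $\square$

We now prove the lemmas used above. The first is a Gaussian form of the area argument.

**Lemma 3.4** *Let $\psi$ be convex, 1-Lipschitz and $C^{1,1}$ on $\mathbb R^n$. Let $\gamma$ be a Gaussian density with any mean and with covariance at least $d^2I$. For $0<t\le d/(4\sqrt n)$, put $\gamma^*(y)=\sup_{|v|\le t}\gamma(y+v)$. Then*
$$\int\gamma^*(y)\det\big(I+t\nabla^2\psi(y)\big)\,dy\le2.$$

**Proof:** The density $\gamma$ is a mixture of translates of $N(0,d^2I)$, so it suffices to treat that density. The map $y\mapsto z=y+t\nabla\psi(y)$ is a bi-Lipschitz bijection, and its Jacobian is the determinant above. Since $|z-y|\le t$,
$$\gamma^*(y)\le\sup_{|v|\le2t}\gamma(z+v)\le\gamma(z)e^{2t|z|/d^2}.$$
The integral is therefore at most $\mathbb E\exp(|\xi|/(2\sqrt n))$ for a standard Gaussian $\xi$. By Gaussian concentration, this is at most $e^{1/2+1/(8n)}<2$. $\square$

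The next lemma says that smoothing along one random direction puts nearly all the curvature into bounded Hessians.

**Lemma 3.5** *Let $X$ and $s$ be independent Gaussian vectors with arbitrary means, and with covariances at least $\sigma^2I/4$ and $I/4$ respectively. Then $\mathbb E\,\chi(\nabla^2g_s(X))\le2$.*

**Proof:** Apply Lemma 3.4 to $g_s$, with $t=\tau$ and with $\gamma$ the density of $X$. It shows that the sum in the definition of $\chi$ has mean at most 1. It remains to prove
$$\mathbb E\big[\operatorname{tr}\nabla^2g_s(X)\,\mathbf 1\{\operatorname{tr}\nabla^2g_s(X)>P\}\big]\le\kappa.\tag{7}$$

Only $|s|\le4\sqrt n$ contributes. For such $s$, the map
$$x(y)=y+\lambda\,(s\cdot\nabla\varphi(y))\,s$$
is a bi-Lipschitz bijection, and $\nabla g_s(x(y))=\nabla\varphi(y)$. Write $H=\nabla^2\varphi(y)$. The Jacobian of the map is $J=1+\lambda s^THs$, and differentiation gives
$$\nabla^2g_s(x(y))=H-\lambda Hss^TH/J$$
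almost everywhere. Consequently
$$J\operatorname{tr}\nabla^2g_s(x(y))=\operatorname{tr}H+\lambda Q,\qquad Q=(\operatorname{tr}H)\,s^THs-s^TH^2s.$$
In an eigenbasis of $H$, with eigenvalues $\mu_i$, we have $Q=\sum_is_i^2\mu_i(\operatorname{tr}H-\mu_i)$. Hence $0\le Q\le16n\,e_2(H)$.

Suppose that $\operatorname{tr}\nabla^2g_s(x(y))>P$. Then either $\lambda Q\ge\operatorname{tr}H$, or $2\operatorname{tr}H>PJ\ge P\lambda s^THs$. Thus
$$J\operatorname{tr}\nabla^2g_s\cdot\mathbf 1\{\operatorname{tr}\nabla^2g_s>P\}\le32\lambda n\,e_2(H)+2\operatorname{tr}H\cdot\mathbf 1\Big\{s^THs<\frac{2\operatorname{tr}H}{P\lambda}\Big\}.\tag{8}$$

For fixed $y$, the matrix $H$ does not depend on $s$. If $v$ is its top unit eigenvector, then $s^THs\ge(s\cdot v)^2\operatorname{tr}H/n$, and $s\cdot v$ has density at most 1. So the event on the right of (8) has probability at most $2\sqrt{2n/(P\lambda)}\le3n^{-16}$.

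Finally, $|x(y)-y|\le16\lambda n\le\tau$. Hence $\gamma(x(y))\le\gamma^*(y)$, and the latter does not depend on $s$. Lemma 3.4, applied to $\varphi$, gives $\int\gamma^*e_j(H)\le2\tau^{-j}$. Changing variables in (7) and using (8), we bound its left side by
$$64\lambda n\tau^{-2}+12n^{-16}\tau^{-1}=76n^{-10}\le\kappa.\qquad\square$$

**Lemma 3.6** *A fixed point $z$ fails to be calm with probability at most $2^{-q/4}$ over $V,V'$.*

**Proof:** Let $Z=\mathbb E_\omega\chi(H_\omega(z))$ and $r=q/4$. For independent probes,
$$\mathbb E\,Z^r=\mathbb E\prod_{j=1}^r\chi(H_{\omega_j}(z)).$$
Condition on $\omega_i$, $V\zeta_i$ and $V'\zeta_i$ for all $i<j$. These determine the first $j-1$ factors. Let $d$ be the distance from $\zeta_j$ to the span of the earlier $\zeta_i$. Given also $\zeta_j$, the vectors $V\zeta_j$ and $V'\zeta_j$ are independent Gaussians with covariance $d^2I$.

If $d\ge1/2$, Lemma 3.5 bounds the conditional mean of the $j$th factor by 2.

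The span has dimension less than $q/4$, so concentration on the sphere gives $\Pr[d<1/2]\le e^{-q/8}$. In that event we use only the jitter. Lemma 3.4 gives $\mathbb E\,e_i(H_{\omega_j}(z))\le(4\sqrt n/\delta)^i$ for $i\ge1$, so the factor has mean $2^{O(kL)}$.

For large $c_1$, the overall conditional mean is at most 3. Hence $\mathbb E\,Z^r\le3^r$, and Markov's inequality gives $\Pr[Z>6]\le2^{-r}$. $\square$

The hypothesis on the complexity of $f$ is used only in the next lemma. We state it in the original coordinates. Since $\|W\|\le1$, its conclusion also holds in the frame.

**Lemma 3.7** *Suppose that $f$ has complexity at most $D$. Fix $x$ and $s\ne0$ of norm at most $2^{O(L)}$, and let $X=x+\delta\xi$. Almost surely the unsmoothed $g_s$ is $C^2$ near $X$. Moreover, there is a matrix $\hat H$ such that*
$$\nabla^2g_s(X)\preceq\hat H\preceq\nabla^2g_s(X)+(\kappa/4)I$$
*with probability at least $1-n^{-140}$. If $x$, $s$ and $\xi$ are determined by the memory and the tape, each entry of $\hat H$ can be computed with $(L+\log D)^{O(1)}$ queries and $O(L+\log D)$ scratch bits.*

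**Proof:** In these coordinates $\varphi$ and $g_s$ are $\Lambda$-Lipschitz, where $\Lambda=2^{4L}$. We evaluate $\varphi$ by bisection along a ray from $c'$, and $g_s$ by ternary search over $t$. For $b\ge L$, accuracy $2^{-b}$ takes $O(b^2)$ queries. Each query point is specified by the memory, the tape and a bounded number of $O(b)$-bit scalars. No long vector needs to be stored.

For $v=e_i$ or $v=e_i+e_j$, let $G(t)=g_s(X+tv)$. We estimate $G''(0)$ by
$$\frac{G(\beta)-2G(0)+G(-\beta)}{\beta^2}.$$
We claim that, for a suitable $\beta=(2^LD)^{-O(1)}$, the error exceeds $n^{-11}$ with probability at most $n^{-142}$. Polarization then gives the Hessian to within $\kappa/8$ in operator norm, and we add $(\kappa/8)I$.

*Case (A).* The function $g_s$ is semialgebraic, so it is $C^2$ outside a closed null set.

Condition on the line $X+\mathbb Rv$. The function $G$ depends only on the restriction of $f$ to a three-dimensional affine subspace containing $c'$ and $X+\operatorname{span}(s,v)$. We use the following fact [1, Chapter 11]. In a fixed number of variables, cylindrical decomposition and quantifier elimination increase the number and the degrees of the defining polynomials only polynomially.

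Take a cylindrical decomposition adapted to the polynomial in (A) and to the unit sphere. Over each open cell, the continuous function $f$ coincides with one root of the polynomial. Its graph is the closure of the union of these sections, so it has a description of size and degree $D^{O(1)}$. The graph of $G$, and those of its first three derivatives, are defined from this graph using a bounded number of variables. So the line splits into $M\le D^{O(1)}$ intervals, on each of which $G$ is $C^2$ and $G''$ is monotone.

Fix $T>0$, and split these intervals further where $G''$ crosses $T$. There are three kinds of bad position.

* The positions where $G''>T$ have total length at most $4\Lambda/T$, since $G$ is convex and $2\Lambda$-Lipschitz.
* The positions within $\beta$ of an endpoint have total length at most $4M\beta$.
* At any other position $t$, the error is at most $|G''(t+\beta)-G''(t-\beta)|$. By monotonicity, this integrates to at most $2\beta T$ on each interval. So it exceeds $n^{-11}$ on a set of length at most $4M\beta Tn^{11}$.

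The position of $X$ on the line has density at most $1/\delta$. Choosing $T=2^{O(L)}$ and then $\beta=(2^LD)^{-O(1)}$ proves the claim.

*Case (B).* On $K'$ we have $1-|y|^2\ge\varepsilon^2/32$. So the first three derivatives of $F$ there are bounded by $(2^LD)^{O(1)}$. At $y\in\partial K'$, convexity gives $|\nabla F(y)|\ge\eta/2$. Since $K'$ contains the ball of radius $1/\Lambda$ about $c'$,
$$\nabla F(y)\cdot(y-c')\ge\frac{\eta}{2\Lambda}.$$
Put $r=\delta n^{-143}$. By the implicit function theorem and homogeneity, the first three derivatives of $\varphi$ are bounded by $(2^LD)^{O(1)}$ at distance at least $r$ from $c'$.

The line $X+\mathbb Rs$ almost surely misses $c'$, and it stays at distance at least $2r$ except with probability $n^{-142}$. The minimizer defining $g_s$ solves
$$t/\lambda+s\cdot\nabla\varphi(X+ts)=0,$$
and the left side has derivative at least $1/\lambda$ in $t$. A second use of the implicit function theorem shows that $g_s$ is $C^3$ near $X$. When the distance is at least $2r$, it also bounds the third derivative by $(2^LD)^{O(1)}$ within distance $r$ of $X$. Taylor's theorem proves the claim. $\square$

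For completeness, we record why the standard subroutines fit in our memory.

**Lemma 3.8**

*(a) Products of available matrices are available. So are inverses, and Cholesky factors in the positive definite case, when the singular values are $2^{\pm O(L)}$.*

*(b) Given an available rounding of $K_\ell$, a point within total variation distance $n^{-O(1)}$ of uniform on $K_\ell$ is available, for any fixed exponent.*

*(c) Suppose that a convex function on a ball in $\mathbb R^j$, $j\le n$, can be evaluated to accuracy $2^{-O(L)}$, and that its Lipschitz constant and the radius are at most $2^{O(L)}$. Then it can be minimized to accuracy $2^{-O(L)}$ with probability $1-2^{-\Theta(L)}$, using $j^2L^{O(1)}$ evaluations and bits.*

**Proof:** (a) Products are immediate. For determinants we use Leverrier's method, as in [8]. Scale the matrix $M$ to have integer entries of $O(L)$ bits. Modulo a prime larger than $n$, the traces of $M,M^2,\dots,M^n$ can be computed by matrix–vector products while keeping $O(n)$ residues. Newton's identities then give the determinant modulo that prime. Chinese remaindering over $O(nL)$ small primes gives it exactly, in $nL^{O(1)}$ bits. Each entry of the inverse or the Cholesky factor is a quotient formed from at most three minors and a square root.

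(b) For $\mathbb B\subseteq K\subseteq R\mathbb B$, the ball walk algorithm of [13] returns a point within total variation distance $\theta$ of uniform using $\mathrm{poly}(n,R,1/\theta)$ membership queries. It keeps a bounded number of points. We run it in the coordinates of the rounding.

Rounding the current point changes the law of the next proposal by $2^{-c_2L}2^{O(L)}$. The same bound holds for the chance that a proposal is so close to the boundary that rounding affects the membership test. So for large $c_2$, the rounded walk can be coupled with the exact one.

(c) The algorithm of [14] achieves this accuracy with constant probability from $j^2L^{O(1)}$ approximate evaluations. Its state is determined by the tape and the answers so far, so it is enough to store the answers. Repeat it $O(L)$ times and keep the best point. $\square$

## 4 The Standard Forms

In this section we bound $D$ for some familiar problems.

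Consider first the problem of [9]. We are given unit vectors $a_1,\dots,a_m$ with
$$\max_{|x|\le1}\min_ia_i\cdot x\ge\rho>0,$$
and we seek $x$ with $a_i\cdot x>0$ for all $i$. Take $f(x)=\max_i(-a_i\cdot x)$ and $\varepsilon=\rho/2$. The graph of $f$ lies in a union of $m$ hyperplanes, so we may take $D=\max(m,2)$.

By Theorem 3.3, a strictly feasible point can be found with $\mathrm{poly}(n,\log(1/\rho),\log m)$ queries and $n^{3/2}\,\mathrm{polylog}(n/\rho)+O(\log m)$ bits. Each query asks only for the smallest slack at a point. The algorithm never sees a constraint or its index.

The same degree bound holds for any maximum of $m$ affine functions, and so for the largest violation of a system $Ax\le b$. If the coefficients are $t$-bit integers, there are at most $2^{O(nt)}$ distinct constraints. Then $\log D=O(nt)$, however the system is presented.

The following convex functions also satisfy (A), after normalization.

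* The largest eigenvalue of an affine family of symmetric $r\times r$ matrices is a root of the characteristic polynomial, which has degree $r$.
* A sum of $r$ Euclidean norms of affine maps is a root of $\prod_\pm\big(y-\sum_i\pm|A_ix+b_i|\big)$, a polynomial of degree $2^r$.
* A convex function computed by $r$ operations $+,-,\times,\max$ has at most $2^r$ polynomial pieces, each of degree at most $2^r$. So $D\le4^r$.

Every 1-Lipschitz convex function on $\mathbb B$ is within $\varepsilon$ of a maximum of $O(1/\varepsilon)^n$ affine functions, for which $\log D=O(nL)$. This does not extend Theorem 3.3 to all convex functions, because Lemma 3.7 needs the values of the approximating function itself. Whether the dependence on $D$ can be removed remains open, as does the least possible exponent of $n$ in the memory.
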